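# A Sharp Sample Threshold for Learning Latent Tree Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, including the leading constant, the number of samples needed to recover a latent binary tree under the two-state symmetric (Ising) model below the Kesten–Stigum edge length. The tree may have any shape, and its edge lengths are unknown real numbers. The answer is governed by the *separation constant* $\mathbf C$, the infimum of the Chernoff information between the leaf distributions of two finite trees with different topologies. We show that $\mathbf C>0$, and that $(1+o(1))\log(n/\delta)/\mathbf C$ samples are necessary and sufficient to recover a tree with $n$ leaves with failure probability $\delta$. For binary trees and the two-state model, this proves the logarithmic part of a conjecture of Mossel (2004), which predicts that such a constant exists. Earlier results gave the order of growth only.

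## 1 Introduction

Latent tree models explain the dependence among observed variables through a hierarchy of unobserved ones. They are used in phylogenetics, network tomography and signal processing. We consider the problem of *learning the tree* from independent samples of its $n$ leaves.

For the two-state symmetric model, this problem has a phase transition at the Kesten–Stigum edge length $g^*=\log\sqrt2$. With longer edges, polynomially many samples can be necessary. With shorter edges, $O(\log n)$ samples are known to suffice if the tree is balanced or its edge lengths are discretized. Mossel (2004, Conjecture 1.2) conjectured a finer statement: in the short-edge phase, the minimal number of samples over all tree shapes is $(c+o(1))\log n$ for a constant $c$.

There is a natural candidate for $c$. A large tree has room for order $n$ independent copies of a hard test between two small trees, and an estimator must get all of them right. However, the tree has many other competitors. There are order $n^2$ ways to exchange two distant subtrees, and $n^{\Theta(n)}$ topologies in total. We therefore ask: *does the hardest test between two finite trees determine the exact cost of learning a large one?* We prove that it does, throughout the short-edge phase.

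Our results are the following, where $k$ is the number of samples.

- For every $J<\mathbf C$, some estimator fails with probability $O(ne^{-kJ})$, uniformly over tree shapes and edge lengths (Theorem 1).
- For every $J>\mathbf C$, every estimator fails on some tree with probability at least $1-\exp(-\Omega(ne^{-kJ}))$ (Theorem 2). The minimax error thus passes from one to zero at $k=(\log n)/\mathbf C$.
- The main step is a deterministic rigidity property. Any two trees with different topologies can be told apart, at the required exponent, by a bounded number of majority votes on subtrees that they share (Proposition 4).

Like the conjecture, these results concern sample complexity. Our estimator uses exhaustive search.

### 1.1 Related Work

Erdős et al. (1999) proved polynomial sample bounds for general trees. Mossel (2004) proved the logarithmic bound for balanced trees and a polynomial lower bound beyond $g^*$. Daskalakis, Mossel and Roch (2011) extended the logarithmic bound to all binary trees with discretized lengths; see also Roch (2010) and Mihaescu, Hill and Rao (2013). Mossel, Roch and Sly (2013) obtained $O(\log^2n)$ samples without discretization for Gaussian and reversible models on balanced trees.

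The closest work is by Roch and Sly (2017). They show that maximum likelihood needs $O(\log n)$ samples under discretization, and they note that removing this assumption appears difficult. Comparing two trees through root estimates on shared subtrees is their idea. None of these bounds identifies the leading constant or shows that it exists. Tan et al. (2011) computed error exponents for a fixed tree with no latent vertices.

Our estimator uses the universal test of Hoeffding (1965). Its analysis uses local limits of graphs (Benjamini and Schramm, 2001), the contraction of common subtrees (Allen and Steel, 2001), and the uniqueness theorem of Yu and Polyanskiy (2024).

### 1.2 Notation

Logarithms are natural, $D$ is the KL divergence, and TV is the total variation distance. For distributions on a finite set and $s\in[0,1]$, let
$$C_s(P,P')=-\log\sum_xP(x)^sP'(x)^{1-s}.$$
This quantity is nonnegative, concave in $s$, and additive over products. It does not increase when one Markov kernel is applied to both arguments. The *Chernoff information* is $C(P,P')=\max_sC_s(P,P')$. We put $\kappa=\sqrt2-1$. Distances in a tree count edges unless stated otherwise.

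## 2 Model and Problem Statement

### 2.1 Latent Tree Models

Fix a nonempty compact set $\Lambda\subset(0,\infty)$ of allowed edge lengths, for example an interval or a single point. Write
$$f=\min\Lambda,\qquad g=\max\Lambda,\qquad\theta=e^{-g}.$$
The condition $g<g^*$ is equivalent to $2\theta^2>1$.

Let $\mathcal T_n$, $n\ge4$, be the set of unrooted trees with leaves labelled $1,\dots,n$, internal degrees three, and edge lengths $\ell_e\in\Lambda$. The *topology* of a tree is obtained by forgetting its lengths.

Every vertex has a state $X_v\in\{-1,+1\}$. One state is uniform. Independently of it, the products $X_uX_v$ over the edges $e=uv$, called *edge signs*, are independent with means $e^{-\ell_e}$. For a set $U$ of vertices of even size,
$$\mathbb E\prod_{u\in U}X_u=\exp\Big(-\sum\ell_e\Big),\tag{1}$$
where the sum is over the edges that leave an odd number of elements of $U$ on each side. Odd moments vanish.

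Let $P_T$ be the law of the leaf states. The minimax error is
$$\mathrm{Err}(n,k)=\inf_\Phi\sup_{T\in\mathcal T_n}P_T^{\otimes k}\big(\Phi\ne\text{topology of }T\big),$$
where $\Phi$ may be randomized. Let $k^*(n,\delta)$ be the least $k$ with $\mathrm{Err}(n,k)\le\delta$.

Deleting an edge leaves two *branches*, each rooted at an endpoint of the edge. The *shape* of a branch is the rooted, leaf-labelled tree without its lengths. Two trees *share* a branch if its shape occurs in both. A *cherry* is a pair of leaves with a common neighbor.

### 2.2 Root Reconstruction

We use three known results.

**Fact 1** (Mossel, 2004, Theorem 4.1). *If $g<g^*$, there are $h_0\geq1$ and $\eta_0\in(0,1]$ with the following property. Take a complete binary tree of height $h_0$ whose edge signs have means in $[\theta,1]$. Multiply each leaf state by an independent sign of mean at least $\eta_0$. Then the majority of the results, with ties broken by a fair coin, has correlation at least $\eta_0$ with the root.*

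Pad a branch to a complete tree of height divisible by $h_0$ by copying its leaf states downwards, and apply this majority recursively. We call the result the *vote* of the branch. It is computed from the shape and the leaf states alone. By sign symmetry, the votes of disjoint branches with roots $u$ have the form
$$\hat X_u=X_uN_u,\qquad\eta_u:=\mathbb EN_u\in[\eta_0,1].\tag{2}$$
The signs $N_u$ are independent of each other and of the root states. We call $\eta_u$ the *reliability* of the vote.

Next, consider channels with input in $\{-1,+1\}$. A channel $V$ *simulates $V'$ within $\varepsilon$* if some kernel maps the output of $V$ to within TV distance $\varepsilon$ of the output of $V'$, for both inputs. We write $V_i\to V$ if $V_i$ and $V$ simulate each other with errors tending to zero.

**Fact 2** (Blackwell and Le Cam; see Torgersen, 1991). *$V_i\to V$ if and only if the posterior mean of a uniform input converges in distribution.*

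Let $V\star V'$ be the channel that sends its input along two edges of length $g$ and observes their ends through $V$ and $V'$. Simulation errors at most add under $\star$. Let $W_0$ be noiseless and $W_{h+1}=W_h\star W_h$. By reverse martingale convergence, $W_h\to W$ for a channel $W$ equivalent to $W\star W$. Let $q$ be the second moment of the posterior mean under $W$, and put
$$z=\theta^2q.$$

**Fact 3.** *We have $q>0$ if and only if $g<g^*$ (Kesten and Stigum, 1966; Bleher, Ruiz and Zagrebnov, 1995). In that case, the iteration $V\mapsto V\star V$ converges to $W$ from every binary symmetric channel with nonzero correlation (Yu and Polyanskiy, 2024).*

### 2.3 The Estimator

Let $S$ be a nonempty family of disjoint branches of $T$. Let $P_S^T$ be the law of their votes under $T$, and let $\hat P_S$ be the empirical law of these votes over the $k$ samples. Tie-breaking coins are drawn once for each shape and each sample, so $\hat P_S$ depends on $T$ only through the shapes in $S$. Let $r_R^T(S)$ be the least number of balls of radius $R$ in $T$ that cover the roots of $S$.

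**Algorithm 1** (parameters $R$ and $J$).

1. Accept $T\in\mathcal T_n$ if $D(\hat P_S\|P_S^T)\le J\,r_R^T(S)$ for every family $S$ of at most $R$ disjoint branches of $T$.
2. Return the topology of any accepted tree, or an arbitrary topology if there is none.

### 2.4 The Error Event

**Definition 1 (Compatibility).** Trees $T,T'\in\mathcal T_n$ are *$(R,J)$-compatible* if
$$C_s(P_S^T,P_S^{T'})\le J\big(s\,r_R^T(S)+(1-s)\,r_R^{T'}(S)\big)$$
for all $s\in[0,1]$ and all families $S$ of at most $R$ disjoint shared branches.

**Proposition 1.** *If Algorithm 1 fails, then either the true tree is rejected, or it is $(R,J)$-compatible with a tree of a different topology.*

*Proof.* Suppose that $T$ and $T'$ are both accepted. Every distribution $Q$ satisfies $sD(Q\|P)+(1-s)D(Q\|P')\ge C_s(P,P')$. Indeed, the difference is the divergence of $Q$ from the normalization of $P^sP'^{1-s}$. Taking $Q=\hat P_S$ gives compatibility. ∎

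### 2.5 The Separation Constant and Its Properties

**Definition 2 (Separation constant).**
$$\mathbf C=\inf\big\{C(P_T,P_{T'}):\ m\ge4,\ T,T'\in\mathcal T_m\text{ have different topologies}\big\}.$$

This number depends only on $\Lambda$.

**Proposition 2 (Quartet bound).** *If $g\ge g^*$, then $\mathbf C=0$. If $g<g^*$, then $1-e^{-\mathbf C}<\kappa^2z^2/2$.*

**Proposition 3 (Positivity).** *If $g<g^*$, then $\mathbf C>0$.*

**Proposition 4 (Rigidity).** *Let $g<g^*$ and $0<J<\mathbf C$. There is an $R$, independent of $n$, such that any two $(R,J)$-compatible trees have the same topology.*

Proposition 2 is proved in Appendix A, and Propositions 3 and 4 in Appendix B.

## 3 Recovering the Tree from Its Leaves

**Theorem 1.** *Let $g<g^*$ and $0<J<\mathbf C$. There is a constant $K=K(\Lambda,J)$ such that, for all $n\ge4$ and $k\ge1$,*
$$\mathrm{Err}(n,k)\le Kne^{-kJ}.$$

**Remarks.** The union bound in the proof runs only over branches of the true tree. Proposition 4 excludes all competing topologies and all their edge lengths at once, which is why no discretization is needed. A test that involves $r$ distant locations has order $n^r$ instances, and Algorithm 1 pays for them with the tolerance $Jr$. Proposition 2 ensures that this larger tolerance still detects long-range rearrangements.

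*Proof.* Choose $J_1\in(J,\mathbf C)$, take $R$ from Proposition 4 for $J_1$, and run Algorithm 1 with $(R,J_1)$. By Propositions 1 and 4, it fails only if the true tree $T$ is rejected.

There are at most $K_Rn^r$ families $S$ with $r_R^T(S)=r$, where $K_R$ depends only on $R$. The votes of each family are independent across samples and take at most $2^R$ values. By the method of types (Cover and Thomas, 2006, Chapter 11),
$$\mathbb P(T\text{ is rejected})\le K_R(k+1)^{2^R}\sum_{r=1}^R\big(ne^{-kJ_1}\big)^r.$$
If $ne^{-kJ_1}\le1$, the right side is at most $Kne^{-kJ}$, because $(k+1)^{2^R}e^{-k(J_1-J)}$ is bounded. Otherwise the claim is trivial for $K\ge1$. ∎

## 4 Converse: Optimality of the Separation Constant

**Theorem 2.** *For every $\Lambda$ and every $J>\mathbf C$, there is $c>0$ such that, for all $n\ge1/c$ and $k\ge1$,*
$$\mathrm{Err}(n,k)\ge1-\exp(-cne^{-kJ}).$$

*Proof.* Choose $t,t'\in\mathcal T_m$ with different topologies and $C(P_t,P_{t'})<J$. Let $p_k$ be the Bayes error for testing them from $k$ samples under the uniform prior. Both laws have full support. Hence Chernoff's theorem (Cover and Thomas, 2006, Chapter 11) gives $p_k\ge c_0e^{-kJ}$ for some $c_0>0$ and all $k$.

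Let $N=\lfloor(n-2)/(m-1)\rfloor$. Take a path whose two ends are leaves. Identify each of $N$ interior vertices with leaf 1 of a copy of $t$ or $t'$, chosen by independent fair coins. Give each remaining interior vertex one pendant leaf, using as many such vertices as are needed to reach $n$ leaves. All edges outside the copies have length $g$.

The topology of this tree determines all $N$ coins. Reveal the states on the path to the estimator, and multiply the leaf states of each copy by the state of its attachment vertex. The resulting vectors depend on disjoint sets of edge signs. They form $N$ independent testing problems, each equivalent to testing $P_t$ against $P_{t'}$, and the remaining data are independent of them. The probability of success is therefore at most $(1-p_k)^N\le e^{-Np_k}$. ∎

**Corollary 1 (Sharp threshold).** *Let $g<g^*$ and $\delta_0<1$. As $n\to\infty$, uniformly in $\delta\in(0,\delta_0]$,*
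$$k^*(n,\delta)=(1+o(1))\,\frac{\log(n/\delta)}{\mathbf C}.$$
*For every $\varepsilon>0$, the minimax error tends to one if $k\le(1-\varepsilon)(\log n)/\mathbf C$, and to zero if $k\ge(1+\varepsilon)(\log n)/\mathbf C$.*

*Proof.* Let $J$ approach $\mathbf C$ in Theorems 1 and 2, and use $-\log(1-\delta)\le\delta/(1-\delta_0)$. ∎

## 5 Conclusion & Future Directions

The hardest test between two finite trees determines both the sample threshold and the minimax error exponent for large latent trees. The constant is given by a variational formula. We do not know whether its infimum is always approached by trees that differ by one interchange across an edge. It also remains open whether the threshold can be attained in polynomial time. Mossel's conjecture includes higher degrees and other substitution models, whereas our proof is for degree three and uses the sign symmetry of the two-state model.

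## Appendix A. Proof of Proposition 2

Take the quartets $12|34$ and $13|24$, attach a complete binary tree of height $h$ at each of the four ends, and give all edges length $g$. Let $Y_i$ be the posterior mean of end $i$ given the leaves below it. Under the product of the four marginal laws, the $Y_i$ are independent and symmetric, with second moment $q_h\to q$.

Put $a=\theta^2$ and $b=\theta^3$. Relative to this product law, the first tree has density $p(Y)$, where
$$p(y)=1+a(y_1y_2+y_3y_4)+b(y_1+y_2)(y_3+y_4)+a^2y_1y_2y_3y_4.$$
The second density $p'$ is obtained by exchanging $y_2$ and $y_3$. This symmetry gives $C_s=C_{1-s}$, so the Chernoff information is attained at $s=1/2$. Thus
$$1-e^{-\mathbf C}\le1-\mathbb E\sqrt{pp'}.\tag{3}$$

**Reduction to erasures.** We use a comparison with erasure channels (see Makur and Polyanskiy, 2018), for which we give a direct proof. Let $u,v$ be positive affine functions of $y\in[-1,1]$. We claim that the even part of $\sqrt{uv}$ is concave in $y^2$. Write
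$$\sqrt{uv}=\frac1\pi\int_0^\infty\frac{uv}{u+\lambda v}\,\frac{d\lambda}{\sqrt\lambda}.$$
The function $uv/(u+\lambda v)$ is concave in $y$. It is therefore either a quadratic polynomial, or an affine function minus $\gamma/(1+cy)$ with $\gamma\ge0$ and $|c|<1$. In both cases its even part is concave in $y^2$, which proves the claim.

Apply the claim one coordinate at a time. The right side of (3) can only increase if each $Y_i$ is replaced by a uniform sign with probability $q_h$, and by zero otherwise.

After this replacement, $p=p'$ unless the nonzero coordinates form one of the pairs $12,34,13,24$, one of the four triples, or the full set. Let $H_2,H_3,H_4$ be the conditional means of $\frac12(\sqrt p-\sqrt{p'})^2$ in these three cases. Letting $h\to\infty$ gives
$$1-e^{-\mathbf C}\le q^2\big[4(1-q)^2H_2+4q(1-q)H_3+q^2H_4\big]\le q^2\max\{4H_2,2H_3,H_4\}.$$
If $g\ge g^*$, then $q=0$ and so $\mathbf C=0$. Now let $\theta>1/\sqrt2$. We show that the maximum is less than $\kappa^2a^2/2$.

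**Pairs and triples.** For a pair, the two densities are $1\pm a$ and $1\pm b$. For a triple, they differ with probability $1/2$, and then take the values $1-a$ and $1+a-2b$. Since $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/(4\min\{p,p'\})$,
$$\max\{4H_2,2H_3\}\le\frac{(a-b)^2}{2(1-a)}=\frac{a^2}2\cdot\frac{1-\theta}{1+\theta}<\frac{\kappa^2a^2}2.$$

**The full set.** The densities differ with probability $1/4$, and
$$H_4=\frac18\Big(\sqrt{(1-a)^2+4(a-b)}-(1-a)\Big)^2.$$
The inequality $H_4<\kappa^2a^2/2$ is equivalent to
$$\kappa(1-\theta^2)+\kappa^2\theta^2-(1-\theta)>0.$$
The left side is concave in $\theta$, vanishes at $1/\sqrt2$, and is positive at $1$. ∎

## Appendix B. Proofs of Propositions 3 and 4

Assume $g<g^*$. Both propositions follow from one statement.

**Lemma 1.** *Let $(T_i,T_i')$ be $(R_i,J_i)$-compatible pairs with different topologies. If $R_i\to\infty$ and $J_i\to J\le\mathbf C$, then $J>0$ and $J=\mathbf C$.*

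For Proposition 3, choose pairs whose Chernoff informations $J_i$ tend to $\mathbf C$. By data processing they are $(R,J_i)$-compatible for every $R$, so $\mathbf C>0$. If Proposition 4 failed for some $J<\mathbf C$, we could take $J_i=J$ and $R_i=i$, contradicting Lemma 1.

To prove Lemma 1, we pass to a limit around a typical disagreement. We show that the two limiting trees differ in topology only in a finite region, and then turn them into a pair of finite trees with Chernoff information at most $J+o(1)$. By Proposition 2 and the bound $-\log(1-x)\le x/(1-x)$,
$$1-e^{-J}<\kappa^2z^2/2,\qquad J<z^2/10\le1/10.\tag{4}$$

### B.1 The Local Limit

The leaf sets of two branches of a tree are nested, are disjoint, or cover all leaves. Two shared branches $A,B$ cannot cover all leaves. If they did, the complement of $A$ would be a sub-branch of $B$, hence shared, and the topologies would agree. The maximal shared branches therefore partition the leaves.

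Contract each maximal shared branch to its root, which we call a *tip*. The two reduced trees have the same tips, at least four of them, and no common cherry.

- A *mark* is a tip that lies in a cherry of either reduced tree.
- A *fork* is an internal vertex of a reduced tree that is adjacent to no tip.

A reduced tree with $c$ cherries has $c-2$ forks. In particular, each reduced tree has fewer forks than there are marks.

Each tip carries its shared branch, with two sets of lengths $\ell,\ell'$ and two sets of reliabilities $\eta,\eta'$. Extend this branch to an infinite binary tree by adding edges of length $g$ below its leaves, with reliability one at the new vertices. Votes at new vertices can be simulated from the original leaves, in the same way under both models. We call the vertices of these infinite trees *observable*.

Glue the two reduced trees along their tips, and root the result at a uniformly random mark $o$. Degrees are bounded, and the edge lengths and tip data range over compact spaces. A subsequence therefore converges in distribution in the local topology. By Skorokhod's representation, we may assume that it converges almost surely.

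The limit consists of two forests $F,F'$ with the same tips and no common cherry. Let $\Gamma,\Gamma'$ be their components containing $o$.

A *probe* is a nonempty finite set $S$ of observable vertices, none an ancestor of another. Define the vote laws $P_S,P'_S$ by (2), with independent states in different components of the respective forest. By (1), these are the limits of the vote laws in the finite trees. Let $r(S)$ and $r'(S)$ count the components of $F$ and $F'$ that $S$ meets. Since $R_i\to\infty$, compatibility gives
$$C_s(P_S,P'_S)\le J\big(s\,r(S)+(1-s)\,r'(S)\big)\qquad\text{for every probe }S.\tag{5}$$

Define *tame* branches of the limit forests inductively. A tip is tame. A branch formed by joining two tame branches is tame. A branch formed by an infinite ray, with a tame branch hanging from each of its vertices, is tame.

**Lemma 2.** *Almost surely, every branch of $\Gamma$ contains a tip, and some internal vertex of $\Gamma$ has three tame branches. The same holds for $\Gamma'$.*

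*Proof.* In a finite reduced tree, consider the edges with more than $M$ forks on each side. They form a subtree whose leaves give disjoint sets of more than $M$ forks. A vertex with more than $M$ forks in each of its three branches has degree three in this subtree. Hence the number of such vertices is at most the number of marks divided by $M$. The probability that $o$ is within distance $\rho$ of one of them is at most $3\cdot2^\rho/M$.

Call a branch *thick* if it contains infinitely many forks. Pass to the limit and let $M\to\infty$. Almost surely, no vertex of $\Gamma$ has three thick branches. A branch without tips is a full infinite binary tree and contains such a vertex, so it cannot occur.

A branch that is not thick is built by finitely many joins from tips and rays of tips, and is therefore tame. Every thick branch contains a ray all of whose forward branches are thick. Such rays lead to at most two ends of $\Gamma$, since three ends would meet at a vertex with three thick branches. If there are two ends, choose a vertex on the line between them. Otherwise choose any internal vertex. Each branch at the chosen vertex is either not thick, or is a ray with no thick branch hanging from it. ∎

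From now on we work on the event of Lemma 2.

### B.2 Simulating the Channel $W$

A single vote loses information about its root. We show that a large probe recovers at least the information in $W$.

**Lemma 3.** *Take an infinite rooted binary tree with lengths at most $g$ and two reliability assignments $\eta,\eta'$ with values in $[\eta_0,1]$. Suppose that*
$$\sup_j\sum_{u\text{ at depth }j}(\eta_u-\eta'_u)^2<\infty.\tag{6}$$
*For every $\varepsilon>0$, the votes at some depth simulate $W$ within $\varepsilon$, using the same kernel under both assignments.*

*Proof.* Multiplying all votes below an edge by one independent sign lengthens that edge. Multiplying a single vote by an independent sign lowers its reliability. We may thus make all lengths equal to $g$ and the first assignment equal to $\eta_0$. The second assignment then differs from $\eta_0$ at $u$ by at most $|\eta_u-\eta'_u|$.

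For a vertex $v$, sum over its descendants $u$ that are $j$ levels below it, and set
$$Z=\eta_0^{-1}(2\theta)^{-j}\sum_u\hat X_u.$$
Under the first assignment, $\mathbb E[ZX_v]=1$ and
$$\mathbb EZ^2\le K:=\eta_0^{-2}+\sum_{i\ge0}(2\theta^2)^{-i}.$$
Draw a sign whose conditional mean is $Z/(2K)$ clipped to $[-1,1]$. Its correlation with $X_v$ is at least
$$\frac{1-\mathbb E\big[|Z|\mathbf 1_{|Z|>2K}\big]}{2K}\ge\frac1{4K}.$$
Add independent noise to make this correlation exactly $\eta_1=1/(4K)$.

Couple the vote noises under the two assignments. By (6) and Cauchy–Schwarz, the two values of $Z$ differ in $L^1$ by $O((2\theta)^{-j}2^{j/2})$, which tends to zero. Under the second assignment, the same procedure therefore gives a binary symmetric channel with correlation $\eta_1+o(1)$.

By Fact 3, there is a depth $h$ such that observing all vertices at depth $h$ with correlation $\eta_1$ simulates $W$ within $\varepsilon/2$. Apply the procedure at each of these vertices and take $j$ large. ∎

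**Lemma 4.** *For every tame branch of $F$ and every $\varepsilon>0$, the channel from its root to some probe inside it simulates $W$ within $\varepsilon$. For a ray of tips with two reliability assignments satisfying (6) in each tip, one kernel works for both assignments.*

*Proof.* For a tip, apply Lemma 3 with $\eta'=\eta$. For a join, lengthen the two edges to $g$ and use the equivalence of $W\star W$ and $W$.

For a ray, the first $i$ hanging branches simulate, to any accuracy, the channel $V_i$ defined by $V_{i+1}=V_i\star W$ with $V_0$ uninformative. The same recursion started at $W$ stays at $W$. Each edge acts on half log-likelihood ratios by $x\mapsto\operatorname{artanh}(\theta\tanh x)$, which is bounded and $\theta$-Lipschitz. With the same observations in the hanging branches, the root log-likelihood ratios of the two recursions thus differ by $O(\theta^i)$. Fact 2 gives $V_i\to W$.

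For the last assertion, use the common kernel of Lemma 3 in each tip. ∎

### B.3 Excluding Long-Range Rearrangements

Call a branch of $\Gamma$ *coherent* if all its tips lie in one component of $F'$.

**Lemma 5.** *Take $p$ pairs of disjoint tame coherent branches of $\Gamma$, where the roots in each pair are at distance $d$. Assume that:*

1. *the $p$ subtrees, each formed by a pair and the path between its roots, are edge-disjoint;*
2. *the pairs, viewed as edges between components of $F'$, form a forest, with no loops or repeated edges.*

*Then, for $0<s<1$,*
$$-ps\log\Big(1-\frac{1-s}2\theta^{2d}q^2\Big)\le J\big(s+2p(1-s)\big).\tag{7}$$

*Proof.* Choose a probe in each branch by Lemma 4, and let $S$ be their union. For pair $j$, let $Y_j,Y_j^*$ be the posterior means of the two roots, each given its own probe and computed under $P$. These are odd functions of the votes. Let $\lambda_j\ge\theta^d$ be the correlation of the two roots, and put $U_j=\lambda_jY_jY_j^*$.

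Under $P$, the $U_j$ depend on disjoint sets of edge signs and vote noises, so they are independent. The votes of pair $j$ have density $1+U_j$ relative to the product of their two marginals. Hence, given $|U_j|=x>0$, the sign of $U_j$ is positive with probability $(1+x)/2$. The magnitudes $|Y_j|$ and $|Y_j^*|$ are independent, so
$$\mathbb EU_j=\mathbb EU_j^2\ge\theta^{2d}q^2-o(1)\tag{8}$$
as the simulation errors tend to zero.

Under $P'$, flipping all votes in one component of $F'$ preserves the law. By the forest assumption, the signs of the nonzero $U_j$ are independent and uniform given all the magnitudes.

Let $\psi(x)=\frac12[(1+x)^s+(1-x)^s]$. For $x\in[0,1]$,
$$\psi(x)\le\Big(1-\frac{1-s}2x^2\Big)^s.$$
Indeed, all nonconstant coefficients of both power series are nonpositive, and
$$\Big|\binom s{2m}\Big|\Big/\Big|\binom sm\Big|=\prod_{i=m}^{2m-1}\frac{i-s}{i+1}\ge\Big(\frac{1-s}2\Big)^m.$$
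Let $\mu,\mu'$ be the two laws of $(|U_j|)_{j\le p}$. Data processing and Hölder's inequality give
$$e^{-C_s(P_S,P'_S)}\le\sum_x\mu(x)^s\mu'(x)^{1-s}\prod_j\psi(x_j)\le\Big(\mathbb E_\mu\prod_j\psi(x_j)^{1/s}\Big)^s\le\prod_j\Big(1-\frac{1-s}2\mathbb EU_j^2\Big)^s.$$
Now apply (8) and (5), with $r(S)=1$ and $r'(S)\le2p$. ∎

**Lemma 6.** *The trees $\Gamma$ and $\Gamma'$ have the same tips.*

*Proof.* We show inductively that every tame branch of $\Gamma$ is coherent. This is clear for tips.

*Joins.* Suppose that two tame coherent branches at one vertex lie in different components of $F'$. Apply (7) with $p=1$, $d=2$ and $s=2-\sqrt2$. Since $1-s=s/(2-s)=\kappa$, we obtain
$$e^{-J}\le(1-\kappa z^2/2)^\kappa\le1-\kappa^2z^2/2.$$
This contradicts (4).

*Rays.* Let $B_1,B_2,\dots$ be tame coherent branches hanging from a ray. Suppose first that they meet infinitely many components of $F'$. Choose $p$ disjoint pairs $(B_j,B_{j+1})$ in which $B_{j+1}$ is the first branch in its component. These pairs satisfy the assumptions of Lemma 5 with $d=3$. Let $p\to\infty$ in (7), use $-\log(1-x)\ge x$, and then let $s\to1$. This gives $J\ge\theta^2z^2/4>z^2/8$, contradicting (4).

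Thus only finitely many components occur. Suppose that the component of $B_j$ is not eventually constant. Then infinitely many disjoint consecutive pairs join the same two components. Define $U_1,\dots,U_p$ for $p$ of these pairs, as in Lemma 5. By independence and (8), the event $\{\sum_jU_j>0\}$ has $P$-probability tending to one. Flipping one of the two components negates the sum, so its $P'$-probability is at most $1/2$. Inequality (5) with $s=1/2$ yields $\frac12\log2\le\frac32J$, again contradicting (4).

Some tail of the ray is therefore coherent. Finitely many joins extend this to the whole ray, completing the induction.

Apply the join argument at the vertex given by Lemma 2. All tips of $\Gamma$ lie in one component of $F'$, and this component contains $o$. The reverse inclusion follows by symmetry. ∎

For every probe below these common tips, (5) now reads
$$C(P_S,P'_S)\le J.\tag{9}$$

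### B.4 Confining the Disagreement

For distinct tips $x,y$, let $w(x,y)=-\log\mathbb E_P[\hat X_x\hat X_y]$, and define $w'$ using $P'$. Each is a weighted path length plus the reliability terms of the two endpoints.

A *conflict* is a set of four tips that induces different topologies in the two trees. Suppose that they induce $ab|ce$ in $\Gamma$ and $ac|be$ in $\Gamma'$. Then
$$w(a,c)+w(b,e)-w(a,b)-w(c,e)\ge2f,$$
whereas the same expression in $w'$ is at most $-2f$. Thus every conflict contains a pair with $|w-w'|\ge f$.

Every mark lies in a conflict. To see this, let $a,b$ be a cherry of one tree. Their path in the other tree has at least two internal vertices. By Lemma 2, we can choose tips $c,e$ in the side branches at two of these vertices.

In particular, $o$ lies in a conflict. Some probe then has $P_S\ne P'_S$, and (9) gives $J>0$. This is the first assertion of Lemma 1.

**Lemma 7.** *For every $R$, only finitely many pairs of tips are within distance $R$ in at least one of $\Gamma,\Gamma'$ and satisfy $|w-w'|\ge f$. Consequently, only finitely many conflicts have diameter at most $R$ in at least one of the trees.*

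*Proof.* Suppose that there are infinitely many such pairs $(x_j,y_j)$. The two means of $\hat X_{x_j}\hat X_{y_j}$ differ by at least a positive constant. Pass to a subsequence on which the difference has a fixed sign. By local finiteness, we can also arrange that pair $j$ is at distance at least $j$ from all earlier pairs, in both trees.

By (1), the covariance of products $i<j$ lies in $[0,e^{-fj}]$ under either law. The average of the first $p$ products therefore has variance tending to zero under both laws, while its two means stay apart. Hence $C_{1/2}\to\infty$, contradicting (9). ∎

**Lemma 8.** *Almost surely, $\Gamma$ and $\Gamma'$ are obtained from two finite trees, with the same labelled leaves and different topologies, by placing the same tip or the same ray of tips at corresponding leaves.*

*Proof.* We first show that $\Gamma$ has finitely many forks. Let $\mathcal B_R$ be the set of marks that lie in a conflict of diameter at most $R$ in both trees. We have $o\in\mathcal B_R$ for some $R$. By Lemma 7, $\Gamma$ contains finitely many elements of $\mathcal B_R$.

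Fix $R,N,M$. Let $E_\rho$ be the following local event, with distances measured in the first tree:

- $o\in\mathcal B_R$;
- at least $M$ forks are within distance $\rho$ of $o$;
- at most $N$ elements of $\mathcal B_R$ are within distance $2\rho$ of $o$.

In a finite reduced tree, each fork is within distance $\rho$ of at most $N$ marks that satisfy $E_\rho$. There are fewer forks than marks, so double counting gives $\mathbb P(E_\rho)\le N/M$. This bound passes to the limit.

Suppose that $o\in\mathcal B_R$, that $\Gamma$ has at most $N$ elements of $\mathcal B_R$, and that it has infinitely many forks. Then $E_\rho$ holds for all large $\rho$. This has probability at most $N/M$ for every $M$, hence probability zero. A countable union over $R,N$ proves the claim. The same argument applies to $\Gamma'$.

Each tree thus consists of a finite part and finitely many rays of tips. Let $x_1,x_2,\dots$ be the tips along a ray of $\Gamma$. By Lemma 7, tips at bounded distance in one tree are at bounded distance in the other, with finitely many exceptions. Hence a window of bounded length, far enough along a ray of one tree, lies on a single ray of the other.

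Suppose that, for large $i$, a tip $y$ lies between $x_i$ and $x_{i+1}$ on their ray of $\Gamma'$. Then $y=x_j$, with $|j-i|$ bounded independently of $i$. Take a window containing $x_i,x_{i+1},x_j$ and two more tips on each side. For large $i$ it contains no conflict. A binary tree is determined by its quartets, so the window induces the same topology in both trees. This topology fixes the order of its tips, up to reversal and exchanges within the two end cherries. That contradicts the position of $y$.

Thus $x_i,x_{i+1}$ are eventually consecutive in $\Gamma'$. By symmetry, the rays of the two trees have the same tails. Cut these tails beyond a fixed conflict to obtain the two finite trees. ∎

### B.5 Returning to Finite Trees

Fix a realization for which Lemma 8 holds. Expand every tip into its infinite binary tree. Each model now consists of a finite *core* and finitely many *arms*. An arm is an infinite rooted binary tree with the same shape in both models. All its vertices are observable, except possibly those on one ray.

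**Lemma 9.** *The sum of $(\ell_e-\ell'_e)^2$ over all edges of the arms is finite. Moreover, (6) holds in every tip.*

*Proof.* In this proof, $K$ denotes a constant that may change from line to line. Split the edges of the arms into finitely many classes, such that two edges of one class are at distance at least $L$. We choose $L$ below. Ignore the first two levels of each arm, and fix a finite subset $E$ of one class.

For $e\in E$, let $v$ be its upper endpoint and $u$ its lower endpoint. Consider the four branches rooted at the two children $a,b$ of $u$, the sibling $c$ of $u$, and the sibling $d$ of $v$. They form a quartet with central edge $e$. Call the parent of $v$ the *top* of this quartet.

From these branches, delete any subtree rooted at the top of another quartet. Use as a probe the observable vertices at one depth far below all of $E$, and delete the unobservable vertices at that depth. The resulting quartets, with their pruned branches, are edge-disjoint. No vertex loses both children. Along a descending path, vertices that lose a child are at least $L-4$ apart.

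Each pruned branch retains information about its root. Let $\tau_x$ be the inverse squared correlation under $P$ between $X_x$ and the best linear function of the remaining votes below $x$. At the bottom, $\tau_x\le\eta_0^{-2}$. Put $\beta=1/(2\theta^2)<1$. Averaging the unbiased estimates from two children gives
$$\tau_x\le\beta\max_{y\text{ child of }x}\tau_y+\tfrac12.$$
With a single child $y$, we have $\tau_x\le2\beta\tau_y$. If $L$ is large enough that $2\beta^{L-4}<1$, these recursions give $\tau_x\le K$ everywhere. The sign of the $P$-posterior mean, with ties broken by a coin, therefore has correlation at least $1/K$ with the root.

Let $\rho$ and $\rho'$ denote the pairwise correlations of these four signs under $P$ and $P'$. Under either law, each sign is its root state times independent noise. Hence
$$\rho_{ac}\rho_{bd}=e^{-2\ell_e}\rho_{ab}\rho_{cd},\qquad\rho'_{ac}\rho'_{bd}=e^{-2\ell'_e}\rho'_{ab}\rho'_{cd}.$$
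The entries of $\rho$ are bounded away from zero. Subtracting the two identities gives
$$|\ell_e-\ell'_e|\le K\max|\rho-\rho'|\le K\,\mathrm{TV}(Q_e,Q'_e),$$
where $Q_e,Q'_e$ are the two joint laws of the pairwise products of the four signs.

For different $e\in E$, these products depend on disjoint sets of edge signs and noises. They are therefore independent under both laws. Since $C_{1/2}\ge\mathrm{TV}^2/2$, inequality (9) gives $\sum_{e\in E}(\ell_e-\ell'_e)^2\le K$. The bound does not depend on $E$, which proves the first assertion.

For the second, split a level of a tip into groups of four vertices with a common grandparent. Let $x$ belong to a group, with sibling $y$ and cousin $v$, and let $e$ be the edge above $x$. The correlations of the votes satisfy
$$\eta_x^2e^{-2\ell_e}=\rho_{xy}\rho_{xv}/\rho_{yv}.$$
Products within different groups are independent. The same argument bounds the sum of $(\eta_xe^{-\ell_e}-\eta'_xe^{-\ell'_e})^2$ over the level by $K$. Together with the first assertion, this gives (6). ∎

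*Completion of the proof of Lemma 1.* Fix $\varepsilon>0$. The edge signs are independent, and their means lie in $[\theta,e^{-f}]$. The squared Hellinger distance between their two laws on a set of edges is therefore at most a constant times $\sum(\ell_e-\ell'_e)^2$ over that set. By Lemma 9, there is a depth $L_0$ such that replacing $\ell'$ by $\ell$ below depth $L_0$ in all arms changes every $P'_S$ by at most $\varepsilon$ in TV. Make this replacement, keeping the reliabilities unchanged.

Let $m$ be the number of vertices at depth $L_0$. The subtree below each of them now has the same lengths in both models. By Lemmas 3, 4 and 9, and since $W_h\to W$, there is an $h$ such that each subtree simulates $W_h$ within $\varepsilon/m$. The probe and the kernel are the same under both models.

Construct finite trees $t,t'$ by cutting the two models at depth $L_0$ and attaching, at each cut vertex, a complete binary tree of height $h$ with lengths $g$. Their lengths lie in $\Lambda$ because $\Lambda$ is closed, and their topologies differ. We have found one probe $S$ and one kernel that map the original laws $P_S$ and $P'_S$ to within $\varepsilon$ of $P_t$ and within $2\varepsilon$ of $P_{t'}$, respectively.

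By Hölder's inequality, changing $P$ by $\varepsilon$ in TV changes $\sum P^sP'^{1-s}$ by at most $\varepsilon^s$. Thus (9) and data processing give
$$e^{-C_s(P_t,P_{t'})}\ge e^{-J}-\varepsilon^s-(2\varepsilon)^{1-s}.$$
Fix $\gamma\in(0,1/2)$. The maximum of a nonnegative concave function on $[0,1]$ is at most $(1-\gamma)^{-1}$ times its maximum on $[\gamma,1-\gamma]$. For small $\varepsilon$, it follows that
$$\mathbf C\le C(P_t,P_{t'})\le-\frac1{1-\gamma}\log\big(e^{-J}-2(2\varepsilon)^\gamma\big).$$
Letting $\varepsilon\to0$ and then $\gamma\to0$ gives $\mathbf C\le J$. ∎
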